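\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Proj}{\mathbf{Proj}}
\newcommand{\ve}[2]{\left\langle #1,\, #2\right\rangle}

\title{A Short Proof of Linear Convergence for Randomized Feasible Descent Methods Under Weak Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Tappenden and Tak\'a\v{c} showed that the randomized feasible descent method (R-FDM) and its coordinate version (RC-FDM) converge linearly under weak strong convexity. We give a short, self-contained proof. For RC-FDM, one inequality replaces their separate analyses of exact and inexact steps, and it removes a step size restriction that their proof for inexact steps needs. Their explicit rate for exact steps turns out to be false, as stated, when the step sizes may decrease. We give a counterexample and prove a corrected rate, which recovers theirs for constant or nondecreasing step sizes.
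\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in X} f(x),
\end{equation}
with $X\subseteq\R^n$ closed and convex and $f$ convex and differentiable. A Feasible Descent Method (FDM) \cite{LT} takes projected gradient steps that may be inexact. The error must be at most a multiple of the length of the step, and $f$ must fall by at least a multiple of its squared length.

Ma, Tappenden and Tak\'a\v{c} \cite{MTT} introduced two randomized versions, R-FDM and RC-FDM. Their main result (Theorems 11 and 12 there) is that both converge linearly in expectation.\footnote{All theorem numbers and comments concerning \cite{MTT} refer to the 2015 arXiv version.} For R-FDM the deterministic argument carries over. Most of the work goes into RC-FDM, where one coordinate moves at a time, and where exact and inexact steps receive two different proofs. This suggests a question:
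\begin{center}\it
``Is there one elementary inequality behind both rates for RC-FDM?''
\end{center}
We show that there is. It bounds the current optimality gap in terms of the expected decrease that the method actually achieves, and each rate follows from it in a few lines.

\subsection{Assumptions and Notations}

Fix positive weights $w_1,\dots,w_n$ and let $W=\mathbf{diag}(w)$. We write $x^{(i)}$ for the $i$-th coordinate of $x$, $e_i$ for the $i$-th unit vector, and $x_{[i]}=x^{(i)}e_i$. The weighted norm and its dual are $\|x\|_W=(x^TWx)^{1/2}$ and $\|x\|_W^*=(x^TW^{-1}x)^{1/2}$, and $\Proj^W_X$ is the projection onto $X$ in $\|\cdot\|_W$. Problem \eqref{eq:P} is assumed to have a solution. Its optimal value is $f^*$, and $\bar x$ is the solution nearest to $x$ in $\|\cdot\|_W$.

The two assumptions are those of \cite{MTT}. The first is weak strong convexity, also called quadratic growth.
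\begin{assumption}\label{asm:wsc}
There is $\kappa_f>0$ such that
\begin{equation}\label{eq:WSC}
f(x)-f^*\ge\kappa_f\|x-\bar x\|_W^2\qquad\text{for all }x\in X.
\end{equation}
\end{assumption}

The second is smoothness along coordinates.
\begin{assumption}\label{asm:lc}
There are constants $L_1,\dots,L_n$ such that
\begin{equation}\label{eq:CW}
|\nabla_if(x+\delta e_i)-\nabla_if(x)|\le L_i|\delta|\qquad\text{whenever }x,\ x+\delta e_i\in X.
\end{equation}
\end{assumption}

We put $r=\max_i L_i/w_i$. As in \cite{MTT}, the rate for R-FDM is expressed through a Lipschitz constant $L_f^W$ of the whole gradient:
\begin{equation}\label{eq:Lip}
\|\nabla f(x)-\nabla f(y)\|_W^*\le L_f^W\|x-y\|_W\qquad\text{for all }x,y\in X.
\end{equation}

\subsection{Related work}

Luo and Tseng \cite{LT} analyzed FDM under a local error bound. The idea of estimating the optimality gap through the optimality condition of the projection goes back to their work. Wang and Lin \cite{WL} obtained a global rate from a global error bound. Necoara, Nesterov and Glineur \cite[Section 5.3]{NNG} obtained one from quadratic growth, and \cite{MTT} adapted that argument to R-FDM.

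For randomized coordinate descent with exact steps, we borrow two standard devices. One is to view the update as a random coordinate of a full step, as in \cite{RT,LX,MTT}. The other is to track the optimality gap plus a multiple of the squared distance to a solution, as in Nesterov \cite{N} and Lu and Xiao \cite{LX}. Linear rates for exact steps under quadratic growth were proved by Liu and Wright \cite{LW} and, with a short proof, by Necoara and Fercoq \cite{NF}.

A different route first converts quadratic growth into an error bound or a Polyak--\L{}ojasiewicz inequality \cite{DL,KNS,NNG}. Recently, Yang et al.\ \cite{YJLY} developed an abstract theory of randomized methods that takes such a bound as its hypothesis. Our proofs do not invoke any of these results.

\subsection{Contributions}

\begin{itemize}
\item {\bf One Proof for RC-FDM.} Both rates follow from inequality \eqref{eq:key}, whose derivation takes one line once the coordinate conditions are summed.
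\item {\bf Linear Convergence Without an Upper Bound on the Step Size.} The general RC-FDM statement in \cite{MTT} allows arbitrarily large step sizes, but its proof assumes that they are at most $1/r$. We prove the statement in full, with an explicit constant. We also prove the R-FDM theorem, with a constant that is never worse.
\item {\bf A Correction for Decreasing Step Sizes.} The explicit rate for exact steps in \cite{MTT} cannot be proved for all the step sizes it allows, because it is false for some of them. We give a counterexample and a corrected formula.
\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:FDM} recalls the two frameworks. Section~\ref{sec:CA} states the convergence theorems and compares them with earlier work. Section~\ref{sec:dec} concerns decreasing step sizes, and Section~\ref{sec:sum} is a summary. All proofs are in Appendix~\ref{sec:proofs}.

\section{Randomized and Randomized Coordinate Feasible Descent Method}\label{sec:FDM}

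Both definitions come from \cite{MTT}. Each involves a starting point $x_0\in X$, constants $\beta\ge0$ and $\zeta>0$, and a sequence of step sizes $\omega_k\ge\bar\omega>0$. We write $\Exp_k$ for expectation conditional on the history up to $x_k$.

\begin{definition}[R-FDM]
A sequence $\{x_k\}$ is generated by R-FDM if, for each $k$, there is a random vector $z_k$ with
\begin{align}
x_{k+1}&=\Proj^W_X\big(x_k-\omega_kW^{-1}(\nabla f(x_k)-z_k)\big),\label{eq:R1}\\
\Exp_k[(\|z_k\|_W^*)^2]&\le\beta^2\,\Exp_k[\|x_{k+1}-x_k\|_W^2],\label{eq:R2}\\
\Exp_k[f(x_{k+1})]&\le f(x_k)-\zeta\,\Exp_k[\|x_{k+1}-x_k\|_W^2].\label{eq:R3}
\end{align}
\end{definition}

\begin{definition}[RC-FDM]
Let $X$ be a product of closed intervals. A sequence $\{x_k\}$ is generated by RC-FDM if, at iteration $k$, a vector $z_k$ is determined by the history, an index $i\in\{1,\dots,n\}$ is drawn uniformly and independently of the history, and
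\begin{align}
x_{k+1}&=\Proj^W_X\big(x_k-\omega_kW^{-1}(\nabla f(x_k)-z_k)_{[i]}\big),\label{eq:C1}\\
(\|(z_k)_{[i]}\|_W^*)^2&\le\beta^2\|x_{k+1}-x_k\|_W^2,\label{eq:C2}\\
f(x_{k+1})&\le f(x_k)-\zeta\|x_{k+1}-x_k\|_W^2.\label{eq:C3}
\end{align}
\end{definition}

In RC-FDM the entry $z_k^{(i)}$ is the error that is made if $i$ is drawn. We call the steps \emph{exact} if $z_k=0$ for all $k$. The examples in \cite{MTT} include stochastic coordinate descent for the Lasso and for the dual of the support vector machine.

\section{Convergence Analysis}\label{sec:CA}

Throughout, let $b=\beta+1/\bar\omega$. We begin with R-FDM.

\begin{theorem}[Linear Convergence of R-FDM]\label{thm:R}
Under Assumptions \ref{asm:wsc} and \ref{asm:lc}, with $L_f^W$ as in \eqref{eq:Lip}, every R-FDM sequence satisfies
\begin{equation}\label{eq:rateR}
\Exp[f(x_k)-f^*]\le\Big(\frac{c}{1+c}\Big)^k(f(x_0)-f^*),
\qquad c=\frac{(L_f^W+b)^2}{\kappa_f\zeta}.
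\end{equation}
\end{theorem}

For RC-FDM there is a general rate and a second rate for exact steps.

\begin{theorem}[Linear Convergence of RC-FDM]\label{thm:RC}
Under Assumptions \ref{asm:wsc} and \ref{asm:lc}, every RC-FDM sequence has the following properties.
\begin{enumerate}
\item[(i)] For all $k$,
\begin{equation}\label{eq:rate1}
\Exp[f(x_k)-f^*]\le(1-c)^k(f(x_0)-f^*),
\qquad c=\frac{\zeta}{n\,(2\zeta+r+2b+b^2/\kappa_f)}\in(0,1).
\end{equation}
\item[(ii)] Suppose that $z_k=0$ and $1/\omega_k\ge r$ for all $k$, and let $\hat\omega_k=\max_{j\le k}\omega_j$. Then
\begin{equation}\label{eq:rate2}
\Exp[f(x_k)-f^*]\le(1-c)^k\Big(f(x_0)-f^*+\frac1{2\bar\omega}\|x_0-\bar x_0\|_W^2\Big)
\end{equation}
for all $k$, where
\begin{equation}\label{eq:cnew}
c=\inf_{j\ge0}\frac{2\omega_j\kappa_f}{n(2\hat\omega_j\kappa_f+1)}.
\end{equation}
In particular, if the step sizes are constant or nondecreasing, then \eqref{eq:rate2} holds with
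\begin{equation}\label{eq:cold}
c=\frac{2\bar\omega\kappa_f}{n(2\bar\omega\kappa_f+1)}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Comparison with the Results in Related Literature}

Theorem 11 of \cite{MTT} is \eqref{eq:rateR} with $(L_f^W+b)^2$ replaced by $2((L_f^W+1/\bar\omega)^2+\beta^2)$. The latter is at least as large, so Theorem~\ref{thm:R} implies it. Our proof of Theorem~\ref{thm:R} is a condensed form of the argument in \cite{NNG,MTT}. The better constant comes from using Minkowski's inequality when taking expectations.

The substantial simplification is in Theorem~\ref{thm:RC}, which corresponds to Theorem 12 of \cite{MTT}. The proof there, the only one we know that covers $z_k\ne0$, bounds $\Exp_k[f(x_{k+1})]$ by the minimum of a quadratic model. This requires $1/\omega_k\ge r$ in both parts. For exact steps, the minimum is then estimated through a composite gradient mapping and the subdifferential of the indicator function of $X$. For inexact steps, the model is restricted to the segment from $x_k$ to $\bar x_k$, a bound is optimized along that segment, and two cases are distinguished.

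Our proof needs none of these constructions. It uses smoothness only to bound the first-order decrease along the full step in terms of the actual expected decrease. That estimate does not involve $\omega_k$, which is why part (i) needs no upper bound on the step size. Combining it with convexity and the projection inequality gives \eqref{eq:key}, which contains one inner product. Bounding this inner product by Cauchy--Schwarz gives (i). Expanding it gives the recursion known from \cite{N,LX,LW}, and hence (ii).

\section{Decreasing Step Sizes}\label{sec:dec}

Theorem 12 of \cite{MTT} asserts \eqref{eq:rate2} with the constant \eqref{eq:cold} without any monotonicity condition on the step sizes. (It writes $\kappa$ for $\kappa_f$.) The last recursion in Appendix A.4 of that paper weights the squared distance by $1/(2\omega_k)$ on the left and by $1/(2\bar\omega)$ on the right, so it cannot be iterated when $\omega_k>\bar\omega$. The next theorem shows that the statement itself has to change.

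\begin{theorem}\label{thm:ex}
There are a problem satisfying Assumptions \ref{asm:wsc} and \ref{asm:lc} and an RC-FDM sequence, with $z_k=0$ and $1/\omega_k\ge r$ for all $k$, for which \eqref{eq:rate2} with the constant \eqref{eq:cold} fails at some iteration.
\end{theorem}

The example starts very near the solution. A few long steps lower $f$ while moving far from the solution, and the short steps that follow return too slowly. The applications in \cite{MTT}, including the duality gap bound for support vector machines, take $\omega_k=1$ and are unaffected by this correction.

\section{Summary}\label{sec:sum}

We have proved linear convergence of R-FDM and RC-FDM under weak strong convexity directly from the definitions, with both RC-FDM rates coming from one inequality. The two general convergence statements of \cite{MTT} are obtained in full. Their explicit rate for exact steps holds for constant or nondecreasing step sizes. For other step sizes it can fail, and \eqref{eq:cnew} replaces it.

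\appendix
\section{Proofs}\label{sec:proofs}

The substitution $x\mapsto W^{1/2}x$, $z_k\mapsto W^{-1/2}z_k$ makes the norms and the projection Euclidean. It preserves products of intervals, replaces $L_i$ by $L_i/w_i\le r$, and leaves the other constants unchanged. So we take $W=I$.

Let $\Delta_k=f(x_k)-f^*$ and $d_k=\|x_k-\bar x_k\|$, so that \eqref{eq:WSC} reads $\kappa_fd_k^2\le\Delta_k$. For a fixed $k$ write
\[
g=\nabla f(x_k),\qquad
h=\Proj_X\big(x_k-\omega_k(g-z_k)\big)-x_k,\qquad
D=\Delta_k-\Exp_k[\Delta_{k+1}].
\]
Thus $h$ is the full step and $D\ge0$ is the expected decrease. The projection $p$ of a point $v$ onto $X$ satisfies $\ve{v-p}{y-p}\le0$ for all $y\in X$. For $p=x_k+h$ this says
\begin{equation}\label{eq:proj}
\ve{g}{x_k+h-y}\le\ve{z_k-h/\omega_k}{x_k+h-y}\qquad\text{for all }y\in X.
\end{equation}

\subsection{Proof of Theorem \ref{thm:R}}

Here $x_{k+1}=x_k+h$. Use convexity at $x_{k+1}$ and \eqref{eq:proj} with $y=\bar x_{k+1}$, and then \eqref{eq:Lip} and \eqref{eq:WSC}:
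\begin{align*}
\Delta_{k+1}
&\le\ve{\nabla f(x_{k+1})-g+z_k-h/\omega_k}{x_{k+1}-\bar x_{k+1}}\\
&\le\big((L_f^W+1/\bar\omega)\|h\|+\|z_k\|\big)\sqrt{\Delta_{k+1}/\kappa_f}.
\end{align*}
Hence $\kappa_f\Delta_{k+1}\le((L_f^W+1/\bar\omega)\|h\|+\|z_k\|)^2$. By Minkowski's inequality,
\[
\Exp_k[\Delta_{k+1}]
\overset{\eqref{eq:R2}}{\le}\frac{(L_f^W+b)^2}{\kappa_f}\,\Exp_k[\|h\|^2]
\overset{\eqref{eq:R3}}{\le}c\,\big(\Delta_k-\Exp_k[\Delta_{k+1}]\big).
\]
So $\Exp_k[\Delta_{k+1}]\le\frac c{1+c}\Delta_k$. Take expectations and iterate.\qed

\subsection{Proof of Theorem \ref{thm:RC}}

Projection onto a product of intervals acts coordinatewise, so $x_{k+1}=x_k+h_{[i]}$ when $i$ is drawn. Integrating \eqref{eq:CW} gives
\begin{equation}\label{eq:desc}
-g^{(i)}h^{(i)}\le f(x_k)-f(x_k+h_{[i]})+\tfrac r2(h^{(i)})^2.
\end{equation}
Sum each of \eqref{eq:C2}, \eqref{eq:C3} and \eqref{eq:desc} over the $n$ values of $i$:
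\begin{equation}\label{eq:sums}
\|z_k\|\le\beta\|h\|,\qquad \zeta\|h\|^2\le nD,\qquad -\ve gh\le nD+\tfrac r2\|h\|^2.
\end{equation}
Let $u=x_k-\bar x_k$. By convexity, $\Delta_k\le\ve gu=-\ve gh+\ve g{u+h}$. Bound the first term by \eqref{eq:sums} and the second by \eqref{eq:proj} with $y=\bar x_k$:
\begin{equation}\label{eq:key}
\boxed{\;\Delta_k\le nD+\tfrac r2\|h\|^2+\ve{z_k-h/\omega_k}{u+h}.\;}
\end{equation}

\paragraph{Part (i).} Since $\|z_k-h/\omega_k\|\le b\|h\|$, the inner product in \eqref{eq:key} is at most
\[
b\|h\|d_k+b\|h\|^2\le\frac{\kappa_fd_k^2}2+\Big(\frac{b^2}{2\kappa_f}+b\Big)\|h\|^2.
\]
The first term on the right is at most $\Delta_k/2$. Moving it to the left of \eqref{eq:key} and doubling,
\[
\Delta_k\le2nD+(r+2b+b^2/\kappa_f)\|h\|^2\overset{\eqref{eq:sums}}{\le}D/c.
\]
This is $\Exp_k[\Delta_{k+1}]\le(1-c)\Delta_k$, and \eqref{eq:rate1} follows.

\paragraph{Part (ii).} We have $\Exp_k[d_{k+1}^2]\le\Exp_k[\|u+h_{[i]}\|^2]=d_k^2+\frac1n(2\ve hu+\|h\|^2)$. So, with $z_k=0$ and $r\le1/\omega_k$, inequality \eqref{eq:key} gives
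\[
\frac{\Delta_k}n\le D-\frac{2\ve hu+\|h\|^2}{2n\omega_k}\le D+\frac{d_k^2-\Exp_k[d_{k+1}^2]}{2\omega_k}.
\]
Multiply by $\omega_k/\hat\omega_k\le1$ and put $V_k=\Delta_k+d_k^2/(2\hat\omega_k)$. As $D\ge0$ and $\hat\omega_{k+1}\ge\hat\omega_k$,
\[
V_k-\Exp_k[V_{k+1}]\ge\frac{\omega_k\Delta_k}{n\hat\omega_k}
\overset{\eqref{eq:WSC}}{\ge}\frac{2\omega_k\kappa_f}{n(2\hat\omega_k\kappa_f+1)}\,V_k\ge cV_k.
\]
Thus $\Exp[\Delta_k]\le\Exp[V_k]\le(1-c)^kV_0$, which gives \eqref{eq:rate2} because $\hat\omega_0\ge\bar\omega$. For nondecreasing step sizes, $\hat\omega_j=\omega_j\ge\bar\omega$, so \eqref{eq:cnew} is at least \eqref{eq:cold}.\qed

\subsection{Proof of Theorem \ref{thm:ex}}

\paragraph{The problem.} Let $n=10^{10}$ and $W=I$. Split the indices into a set $A$ of size $111000$ and its complement $B$. Put $a_i=10^{-3}$ on $A$ and $a_i=1$ on $B$. On $X=\prod_i[0,a_i]$ define
\[
f(x)=\sum_{i=1}^n a_ix^{(i)}+\phi(t(x)),\qquad t(x)=\sum_{i\in A}x^{(i)}-\sum_{i\in B}x^{(i)},
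\]
where $\phi(0)=0$ and $\phi'(t)=\frac1{10}\min\{\max\{t,0\},11\}$. The function $\phi$ is convex and nonnegative. Hence $f$ is convex, $f(0)=0$, and $f(x)\ge\sum_ia_ix^{(i)}\ge\|x\|^2$ on $X$. The assumptions therefore hold with $f^*=0$, $\bar x=0$, $\kappa_f=1$ and $L_i=r=1/10$.

\paragraph{The method.} Let $x_0^{(i)}=a_i$ on $A$ and $x_0^{(i)}=0$ on $B$. Then $t(x_0)=111$, $\|x_0\|^2=0.111$ and $f(x_0)=116.161$. Run \eqref{eq:C1} with $z_k=0$, taking $\omega_k=10$ for $k<100$ and $\omega_k=\bar\omega=1/20$ afterwards. Then $1/\omega_k\ge r$. Projection in one coordinate gives $-g^{(i)}h^{(i)}\ge(h^{(i)})^2/\omega_k$, so \eqref{eq:desc} yields \eqref{eq:C3} with $\zeta=1/20$. This is an RC-FDM sequence with $\beta=0$.

\paragraph{The asserted bound.} Let $K=100+10n$. The constant \eqref{eq:cold} equals $1/(11n)$, so at $k=K$ the right side of \eqref{eq:rate2} is at most
\[
e^{-10/11}(116.161+1.11)<0.41\cdot118<49.
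\]

\paragraph{The actual value.} With probability at least $1-100\cdot111100/n>0.99$, the first $100$ indices drawn are distinct elements of $B$. Condition on any such outcome. By induction, at each iteration $k<100$ we have $t(x_k)=111-k>11$, the selected partial derivative is $1-1.1=-0.1$, and the selected coordinate moves from $0$ to $1$.

Since $\nabla_if\le1$ for $i\in B$, each later selection of one of these $100$ coordinates lowers it by at most $1/20$. During the next $10n$ iterations each is selected $10$ times in expectation, so its conditional expected value at iteration $K$ is at least $1/2$. As $f(x)\ge\sum_{i\in B}x^{(i)}\ge0$ on $X$,
\[
\Exp[f(x_K)-f^*]\ge0.99\cdot100\cdot\tfrac12=49.5,
\]
which exceeds the asserted bound.\qed

\end{document}
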